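\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\Lap}{\mathsf{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\onem}{\mathds{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\xxi}{\boldsymbol{\xi}}
\newcommand{\eeta}{\boldsymbol{\eta}}
\newcommand{\AAA}{\mathbf{A}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\JJ}{\mathbf{J}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\eps}{\varepsilon}
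\DeclareMathOperator{\nulls}{null}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\longthmtitle}[1]{\mbox{} \emph{(#1):}}
\newcommand{\oprocend}{\unskip\hfill$\bullet$}

\title{A Short Convergence Proof for a Distributed Solver of
  Separable Linear Equations over Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note concerns the algorithm of Srivastava and Cort\'es for a
  linear equation whose data are sums of matrices and vectors held by
  the nodes of a strongly connected, possibly unbalanced, digraph. We
  give a short proof of their exponential convergence theorem, with
  the same threshold on the gain. The proof differentiates one sum of
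  three squares: those of the distance to the solution set, of the
  disagreement in the tracking variable, and of an exponentially
  discounted copy of the state. The limit does not have to be
  identified beforehand. As a result, the null space condition of the
  original theorem can be dropped, as its authors conjectured, and the
  rate obtained is the same for all trajectories.
\end{abstract}

\section{Introduction}\label{sec:intro}
In tasks such as sensor fusion, each agent of a network holds a matrix
$A_i$ and a vector $b_i$, and all agents must agree on a solution of
$(\sum_i A_i)x=\sum_i b_i$. When links are one-way and the network is
unbalanced, the agents can learn balancing weights while they solve
the equation. The resulting dynamics is nonlinear and, if the solution
is not unique, has a continuum of possible limits. The purpose of this
note is to show that one linear differential inequality takes care of
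both difficulties.%
\footnote{Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix
  norm it induces, $\otimes$ is the Kronecker product, and $[x;y]$
  stacks $x$ on top of $y$. The all-ones vector of $\real^k$ is
  $\one_k$. We set $\onem=\one_n\otimes I_m$ and
  $\JJ=\frac1n\onem\onem^\top$, so that $\JJ$ is the orthogonal
  projection onto the consensus vectors $\one_n\otimes x$. The largest
  eigenvalue of a symmetric matrix is $\lambda_{\max}$, and the
  smallest nonzero eigenvalue of a symmetric positive semidefinite
  matrix is $\lambda_2$. The symbol $O(g)$ stands for a term of norm
  at most $Cg$ for all $t\ge0$, where $C$ depends only on the graph,
  the problem data and the gains.}

\emph{Literature Review:} The case in which each agent knows some rows
of the equation is treated, for instance, in~\cite{MLM}. For summed
data over digraphs, Srivastava and Cort\'es~\cite{SC} combine a
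gradient-based flow with dynamic average consensus~\cite{SOM} and with
online balancing, an idea that also appears in distributed
optimization~\cite{MO,TG}. Their main result~\cite[Theorem~V.1]{SC}
gives exponential convergence above an explicit gain threshold, under
a null space condition. Theirs is the only proof of it known to us. It
first locates the limit, using that condition and the analysis of a
centralized flow. It then adds a weighted term for the balancing
dynamics to the Lyapunov function of the balanced case, bounds the
derivative by a state-dependent $3\times3$ matrix, and tunes the weight
to the initial condition. Another way to handle learned weights is to
study a nominal system, then a vanishing perturbation, and then a
decaying input, using~\cite[Chs.~4 and~9]{Khalil}. This is done
in~\cite{ZLJW} for a different algorithm, and it also starts from a
fixed equilibrium.

\emph{Statement of Contributions:} We prove~\cite[Theorem~V.1]{SC} in
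one computation, without using any result of~\cite{SC}. We measure the
error from the whole solution set, and we append to it a discounted
copy of the state. The effect of the unknown weights then becomes an
integrable multiple of the error. The argument does not use the null
space condition, whose removal is conjectured
after~\cite[Theorem~IV.4]{SC} and listed as future work in that paper.
The balanced case follows as a corollary. We keep from~\cite{SC} the
disagreement variable and the quadratic form that defines the
threshold. The other tools are classical: exponential weighting of
signals~\cite{DV}, Gr\"onwall's integrating factor, and the deduction
of convergence from finite arc length~\cite{BB}.

\section{Preliminaries}\label{sec:prelim}
This section collects the standard graph facts that we need.

\emph{Graph Theory:} Let $\G$ be a digraph on $n\ge2$ nodes, with
weight $a_{ij}>0$ if $(i,j)$ is an edge and $a_{ij}=0$ otherwise. As
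in~\cite{SC}, its Laplacian is $\Lap=\diag(d_1,\dots,d_n)-[a_{ij}]$,
where $d_j=\sum_i a_{ij}$. Thus $\one_n^\top\Lap=\zero$, and $\G$ is
weight-balanced when also $\Lap\one_n=\zero$. We write
$\LL=\Lap\otimes I_m$, and note that $\JJ\LL=\zero$.

\emph{Balancing Weights:} The Perron--Frobenius
theorem~\cite[Theorem~8.4.4]{HJ} states that the spectral radius of an
irreducible nonnegative matrix is an algebraically simple eigenvalue
with a positive eigenvector. It has the following well-known
consequences.

\begin{lemma}\longthmtitle{Balancing a digraph}\label{lem:graph}
  If $\G$ is strongly connected, then $\nulls(\Lap)$ is spanned by a
  positive vector $\bar v$ with $\one_n^\top\bar v=1$. Moreover:
  \begin{enumerate}
  \item[(i)] $\exp(-\Lap t)\frac1n\one_n-\bar v=O(\exp(-2\sigma t))$
    for some $\sigma>0$.
  \item[(ii)] Let $\bar V=\diag(\bar v)$,
    $\MM=(\Lap\bar V)\otimes I_m$ and
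    $\mu=\frac12\lambda_2(\Lap\bar V+\bar V\Lap^\top)$. Then $\mu>0$,
    $\MM\JJ=\zero$, and
    \begin{equation}\label{eq:gap}
      \uu^\top\MM\uu\ge\mu\|(I-\JJ)\uu\|^2,\qquad\uu\in\real^{mn}.
    \end{equation}
  \end{enumerate}
\end{lemma}
\begin{IEEEproof}
  For $d>\max_jd_j$, the matrix $dI-\Lap$ is nonnegative and
  irreducible, and its column sums, hence its spectral radius,
  equal~$d$. So $0$ is a simple eigenvalue of $\Lap$ with a positive
  eigenvector. The other eigenvalues satisfy $|s-d|\le d$ and
  therefore have positive real part. Thus $-\Lap$ is Hurwitz on the
  invariant subspace $\one_n^\perp$, which contains
  $\frac1n\one_n-\bar v$, and (i) follows. The rows and columns of
  $\Lap\bar V$ sum to zero, so $\MM\JJ=\zero$ and
  \[
    u^\top(\Lap\bar V+\bar V\Lap^\top)u
    =\sum\nolimits_{i,j}a_{ij}\bar v_j(u_i-u_j)^2 .
  \]
  This vanishes only on multiples of $\one_n$, which gives (ii).
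\end{IEEEproof}

\section{Problem Formulation}\label{sec:prob}
Agent $i$ of a strongly connected digraph $\G$ holds
$A_i\in\real^{m\times m}$ and $b_i\in\real^m$. Put $A=\sum_iA_i$ and
$b=\sum_ib_i$. As in~\cite{SC}, the equation $Ax=b$ is taken to be
solvable. The stacked estimates $\xx=[x_1;\dots;x_n]$ should converge
to a point of the affine space
\[
  \Sol=\{\one_n\otimes x: Ax=b\},
\]
which is a translate of $\Nul=\{\one_n\otimes w:Aw=\zero\}$.

Let $\AAA$ be block diagonal with blocks $A_1,\dots,A_n$, and let
$\bb=[b_1;\dots;b_n]$. The algorithm~\cite[Eq.~(12)]{SC} has states
$\xx,\yy,\vv\in\real^{mn}$. With $\VV=\diag(\vv)$, it can be written as
\begin{subequations}\label{eq:alg}
  \begin{align}
    \dot\xx&=-\alpha\LL\VV\xx-n\beta\AAA^\top\yy,\label{eq:alg-x}\\
    \dot\yy&=\AAA\dot\xx-\gamma\LL\VV\yy,\label{eq:alg-y}\\
    \dot\vv&=-\LL\vv,\label{eq:alg-v}
  \end{align}
\end{subequations}
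where $\alpha,\beta,\gamma>0$. It is initialized with
\begin{equation}\label{eq:init}
  \onem^\top\yy(0)=\onem^\top(\AAA\xx(0)-\bb),\qquad
  \vv(0)=\tfrac1n\one_{mn}.
\end{equation}
Solutions exist for all $t\ge0$, because~\eqref{eq:alg-v} is linear
and, once $\vv(t)$ is known, so are the other two equations.

To state the threshold on $\gamma$, let
$\KK=\alpha\MM+n\beta\AAA^\top\JJ\AAA$ and
\[
  \QQ_{11}=\tfrac12(\KK+\KK^\top),\qquad
  \QQ_{12}=\tfrac12(n\beta I+\KK^\top)\AAA^\top .
\]
Since
$\uu^\top\QQ_{11}\uu=\alpha\uu^\top\MM\uu+\beta\|\onem^\top\AAA\uu\|^2$,
Lemma~\ref{lem:graph}(ii) shows that $\QQ_{11}$ is positive
semidefinite with null space $\Nul$. With
$\lambda=\lambda_2(\QQ_{11})$, the threshold is
\begin{equation}\label{eq:threshold}
  \bar\gamma=\max\Big\{\frac1\mu\lambda_{\max}\Big(
  \frac{\QQ_{12}^\top\QQ_{12}}{\lambda}-n\beta\AAA\AAA^\top\Big),0\Big\}.
\end{equation}

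\begin{remark}\longthmtitle{Agreement with the original statement}
  Expanding $\KK$ gives the matrices and the threshold
  of~\cite[Theorem~V.1]{SC}, once two misprints there are corrected.
  First, the term $\frac\alpha2(\MM+\MM^\top)$ of $\QQ_{11}$ is printed
  as $\frac12(\alpha\MM+\MM^\top)$. The latter is in general not
  symmetric, and the former is what the proof there and the balanced
  case~\cite[Theorem~IV.4]{SC} use. Second, the limit
  $\bar v\otimes\one_m$ of $\vv$ is printed with its Kronecker factors
  in the opposite order. \oprocend
\end{remark}

\section{Convergence Over Unbalanced Networks}\label{sec:main}
The following statement contains~\cite[Theorem~V.1]{SC}, which assumes
from the outset the null space condition
\begin{equation}\label{eq:null}
  \nulls(A)\subseteq\nulls(A_i),\qquad i=1,\dots,n.
\end{equation}

\begin{theorem}\longthmtitle{Exponential convergence
    of~\eqref{eq:alg}}\label{thm:main}
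  Let $\G$ be strongly connected, $\alpha,\beta>0$ and
  $\gamma>\bar\gamma$, and put $\bar\vv=\bar v\otimes\one_m$. There
  exist $C,\rho>0$ such that every trajectory
  of~\eqref{eq:alg}--\eqref{eq:init} satisfies, for some
  $\xx^*\in\Sol$ and all $t\ge0$,
  \begin{multline*}
    \|\xx(t)-\xx^*\|+\|\yy(t)\|+\|\vv(t)-\bar\vv\|\\
    \le C\big(1+\|\xx(0)\|+\|\yy(0)\|\big)\exp(-\rho t).
  \end{multline*}
  If~\eqref{eq:null} holds, then $\xx^*$ is the point of $\Sol$ nearest
  to $\xx(0)$.
\end{theorem}
\begin{IEEEproof}
  Let $\eps(t)=\exp(-\sigma t)$. By Lemma~\ref{lem:graph}(i),
  $\vv-\bar\vv=O(\eps^2)$, and so $\LL\VV=\MM+O(\eps^2)$. Let $\pp(t)$
  be the orthogonal projection of $\xx(t)$ onto $\Sol$, and define
  $\zz=[\xxi;\ee;\eeta]$ by
  \[
    \xxi=\xx-\pp,\qquad \ee=(I-\JJ)\yy,\qquad \eeta=\eps\xx .
  \]

  We first express the dynamics in terms of $\zz$.
  By~\eqref{eq:alg-y} and $\JJ\LL=\zero$, the vector
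  $\JJ(\yy-\AAA\xx)$ is constant. Hence~\eqref{eq:init} and
  $\pp\in\Sol$ give $\JJ\yy=\JJ(\AAA\xx-\bb)=\JJ\AAA\xxi$, that is,
  \begin{equation}\label{eq:y}
    \yy=\JJ\AAA\xxi+\ee=O(\|\zz\|).
  \end{equation}
  Since $\MM\JJ=\zero$, we have $\MM\xx=\MM\xxi$ and $\MM\yy=\MM\ee$.
  Also $\eps^2\|\xx\|=\eps\|\eeta\|\le\eps\|\zz\|$. Therefore,
  by~\eqref{eq:alg-x} and~\eqref{eq:y},
  \begin{equation}\label{eq:rhs}
    \begin{aligned}
      \dot\xx&=-\KK\xxi-n\beta\AAA^\top\ee+O(\eps\|\zz\|),\\
      \LL\VV\yy&=\MM\ee+O(\eps\|\zz\|).
    \end{aligned}
  \end{equation}

  Next we differentiate $\|\zz\|^2$. We have
  $\xxi^\top\dot\xxi=\xxi^\top\dot\xx$, because $\dot\pp\in\Nul$ and
  $\xxi\perp\Nul$. Likewise $\ee^\top\dot\ee=\ee^\top\dot\yy$, because
  $\JJ\ee=\zero$. Using~\eqref{eq:alg-y} and
  $\dot\eeta=\eps\dot\xx-\sigma\eeta$, and then~\eqref{eq:rhs},
  \begin{align}
    \tfrac12\tfrac{d}{dt}\|\zz\|^2
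    &=(\xxi+\AAA^\top\ee+\eps\eeta)^\top\dot\xx\notag\\
    &\qquad-\gamma\ee^\top\LL\VV\yy-\sigma\|\eeta\|^2\notag\\
    &=-q+O(\eps\|\zz\|^2),\label{eq:energy}
  \end{align}
  where
  \begin{align*}
    q&=(\xxi+\AAA^\top\ee)^\top(\KK\xxi+n\beta\AAA^\top\ee)\\
    &\qquad+\gamma\ee^\top\MM\ee+\sigma\|\eeta\|^2\\
    &\ge\lambda\|\xxi\|^2+2\xxi^\top\QQ_{12}\ee
      +n\beta\|\AAA^\top\ee\|^2\\
    &\qquad+\gamma\mu\|\ee\|^2+\sigma\|\eeta\|^2 .
  \end{align*}
  The inequality uses $\xxi\perp\Nul=\nulls(\QQ_{11})$
  and~\eqref{eq:gap}. Completing the square and
  applying~\eqref{eq:threshold}, we get
  \begin{equation}\label{eq:squares}
    q\ge\lambda\big\|\xxi+\tfrac1\lambda\QQ_{12}\ee\big\|^2
    +\mu(\gamma-\bar\gamma)\|\ee\|^2+\sigma\|\eeta\|^2 .
  \end{equation}
  The right side is a fixed positive definite quadratic form in $\zz$,
  so it is at least $\rho\|\zz\|^2$ for some $\rho\in(0,\sigma]$.
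  Thus~\eqref{eq:energy} gives
  $\frac{d}{dt}\|\zz\|^2\le2(c\eps-\rho)\|\zz\|^2$ for a constant
  $c>0$. As $\int_0^\infty\eps\,dt=1/\sigma$, it follows that
  \begin{equation}\label{eq:decay}
    \|\zz(t)\|\le\exp(c/\sigma-\rho t)\,\|\zz(0)\| .
  \end{equation}

  By~\eqref{eq:y}, \eqref{eq:rhs} and~\eqref{eq:decay}, both $\yy$ and
  $\dot\xx$ are $O(\|\zz(0)\|\exp(-\rho t))$. So $\xx$ has a limit
  $\xx^*$, and $\xx^*-\xx(t)=\int_t^\infty\dot\xx\,ds$ obeys a bound of
  the same form. The limit lies in $\Sol$ because $\xxi\to\zero$. Since
  $\|\zz(0)\|=O(1+\|\xx(0)\|+\|\yy(0)\|)$, the stated estimate follows.

  Finally, under~\eqref{eq:null}, each $\ww\in\Nul$ satisfies
  $\AAA\ww=\zero$ and $\ww^\top\LL=\zero$, so $\ww^\top\dot\xx=0$
  by~\eqref{eq:alg-x}. Then $\pp$ is constant and $\xx^*=\pp(0)$.
\end{IEEEproof}

\begin{remark}\longthmtitle{Role of the discounted state}
  The error $(\LL\VV-\MM)\xx$ caused by the learned weights need not
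  vanish on $\Sol$, so $\xxi$ and $\ee$ cannot control it. The proof
  in~\cite{SC} bounds $\|\xx\|$ by $\|\xx-\xx^*\|+\|\xx^*\|$, with
  $\xx^*$ determined in advance through~\eqref{eq:null}. It absorbs the
  resulting quadratic and cubic terms with a Lyapunov function
  for~$\vv$, which is the source of the state-dependent matrix and of
  the weight that depends on the initial condition. The identity
  $\eps^2\xx=\eps\eeta$ replaces these steps. The variable $\eeta$
  belongs to the analysis only, and the algorithm is unchanged.
  \oprocend
\end{remark}

\section{Convergence Over Weight-Balanced Networks}\label{sec:balanced}
On a weight-balanced digraph there are no weights to learn, and the
algorithm~\cite[Eq.~(7)]{SC} is
\begin{equation}\label{eq:balanced}
  \dot\xx=-\alpha\LL\xx-n\beta\AAA^\top\yy,\qquad
  \dot\yy=\AAA\dot\xx-\gamma\LL\yy .
\end{equation}
We recover~\cite[Theorem~IV.4]{SC}, again without~\eqref{eq:null}.

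\begin{corollary}\longthmtitle{Exponential convergence
    of~\eqref{eq:balanced}}\label{cor:balanced}
  Let $\G$ be strongly connected and weight-balanced, and let
  $\alpha,\beta>0$. Define $\bar\gamma$ by~\eqref{eq:threshold} with
  $\MM=\LL$ and $\mu=\frac12\lambda_2(\Lap+\Lap^\top)$. If
  $\gamma>\bar\gamma$, then every trajectory of~\eqref{eq:balanced}
  with $\onem^\top\yy(0)=\onem^\top(\AAA\xx(0)-\bb)$ converges
  exponentially to a point of $\Sol\times\{\zero\}$.
\end{corollary}
\begin{IEEEproof}
  Apply Theorem~\ref{thm:main} to the digraph with Laplacian $n\Lap$.
  For it, $\bar v=\frac1n\one_n$ and $\VV(t)\equiv\frac1nI$. Hence
  $\MM$ and $\mu$ are as stated,
  and~\eqref{eq:alg-x}--\eqref{eq:alg-y} reduce
  to~\eqref{eq:balanced}.
\end{IEEEproof}

\section{An Example}\label{sec:example}
Unlike the null space condition, the lower bound on $\gamma$ cannot be
dropped. Take $n=6$, $m=1$, $A_i=1$ and $b_i=0$, on a directed cycle
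with all weights equal to $6$. Then $\LL\VV\equiv\MM$ is the Laplacian
of the cycle with unit weights. It has the eigenvalue
$\nu=1-\exp(-\mathrm{i}\pi/3)=\exp(\mathrm{i}\pi/3)$, with an
eigenvector $u$ whose entries sum to zero. Pairs $(\xx,\yy)$ of complex
multiples of $u$ satisfy the first condition in~\eqref{eq:init} and
form an invariant plane. On this plane the characteristic polynomial
of~\eqref{eq:alg-x}--\eqref{eq:alg-y} is
\[
  s^2+\big((\alpha+\gamma)\nu+6\beta\big)s+\alpha\gamma\nu^2 ,
\]
and its roots $s_1,s_2$ satisfy
\[
  \operatorname{Re}\Big(\frac1{s_1}+\frac1{s_2}\Big)
  =\frac{6\beta-\alpha-\gamma}{2\alpha\gamma}.
\]
If $\alpha+\gamma<6\beta$, one root therefore has positive real part.
The real or the imaginary part of the corresponding solution then gives
an unbounded trajectory of~\eqref{eq:alg}--\eqref{eq:init}.

\section{Conclusions and Future Work}\label{sec:conclusions}
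The exponential convergence of the algorithm of Srivastava and
Cort\'es follows from one differential inequality. It holds for every
solvable equation and every strongly connected digraph, under the
original gain threshold and at a rate independent of the initial
condition. Some threshold is necessary, but we do not claim
that~\eqref{eq:threshold} is sharp. It would be useful to determine the
exact range of convergent gains, and to find a sufficient bound that
the agents can compute locally.

\end{document}
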